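# Near-Minimal Predictive Representations under General Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive order of a regression is the smallest number of linear features that attain the best risk, up to a tolerance, under a chosen loss. Existing tests measure it along coordinates supplied by a reduction method. We give a polynomial-time algorithm that queries a fitted model and competes with all linear representations. If some $d$ features have excess risk $\Delta$, it returns $O(d\log(1/\epsilon))$ features with excess risk at most $2\Delta+\epsilon$. The link is arbitrary, and the predictors may follow any well-conditioned log-concave law. The losses covered include 0–1 loss and every convex Lipschitz loss of a bounded scalar prediction. For 0–1 loss the logarithm is optimal under the Unique Games Conjecture, even with Gaussian predictors. For cross-entropy it can be removed. The loss therefore determines both the predictive order and how well that order can be computed.

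## 1 Introduction

Supervised dimension reduction replaces predictors $X\in\mathbb R^p$ by a few linear combinations that predict a response $Y$ almost as well. Yu, Wang, Liu and Zou (2026) define the number required through the loss that will be used for prediction. We ask whether this *predictive order*, minimized over all linear representations, can be approximated efficiently.

### 1.1 Motivating examples

*Example 1 (Classification).* Under 0–1 loss, a representation need only determine a Bayes classifier. The target is the central discriminant subspace of Cook and Yin (2001), when it exists.

*Example 2 (Quantile and robust regression).* Under check, absolute or Huber loss, a representation need only determine one functional of the conditional law of $Y$.

*Example 3 (Class probabilities).* Under cross-entropy, a representation must determine the whole conditional law. The target is the central subspace (Li, 1991).

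These orders can be far apart. Let $\Pr(Y=1\mid x)=\{1+\operatorname{sign}(x_1)\psi(x)\}/2$ with $0<\psi\le1$. One feature suffices in Example 1, while Example 3 may need all $p$.

### 1.2 Limitations of existing reduction methods

The procedure of Yu et al. (2026) tests the leading coordinates of a supplied representation. Its theory assumes that the rules learned from them converge to oracle rules. When the coordinates are poor, it cannot reveal that a much smaller representation exists.

The usual sources of coordinates give no such guarantee either. Inverse regression can miss directions, and minimum average variance estimation (Xia et al., 2002) solves a nonconvex problem. Gradient methods minimize an upper bound on squared error (Zahm et al., 2020) and can rank directions wrongly (Constantine et al., 2017).

### 1.3 Our contributions

- **An oracle inequality for general losses.** With $O(\theta^{-2}d\log(1/\epsilon))$ features, we match the best excess risk of $d$ features up to a factor $1+\theta$ and an additive $\epsilon$ (Theorem 2). No margin condition, eigengap or exact low-dimensional structure is assumed. The competing features are read with noise $\sigma$, which enters only the running time, through $\log(1/\sigma)$.
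- **A matching lower bound.** For 0–1 loss, any constant inflation of the dimension is NP-hard. Under the Unique Games Conjecture the order $\log(1/\epsilon)$ is necessary (Theorem 4). For cross-entropy a constant suffices (Theorem 3).
- **Error bounds for the order.** The algorithm brackets the predictive order from both sides, with no assumption on a reduction map (Corollary 1).

### 1.4 Related literature

The closest results we know are those of De, Mossel and Neeman (2021) and Diakonikolas et al. (2023). They use queries, under a Gaussian design, to compete with smooth functions of $d$ features up to an additive $\epsilon$. Their subspaces have dimension polynomial in $1/\epsilon$ and in a smoothness parameter. Order determination concerns excess risks of order $\epsilon$. In that regime our dependence on $\epsilon$ is logarithmic, smoothness does not enter the dimension, and the design need not be Gaussian. For subsets of Boolean coordinates, Blais et al. (2018) obtain multiplicative guarantees from submodularity.

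The method combines several known ideas.

- Refining a metric from a matrix of local derivatives goes back to Hristache et al. (2001). Our rank control is a multiplicative version of the shrinkage of Liberty (2013).
- Balancing costs within cells comes from boosting (Kearns and Mansour, 1999). The logarithm arises as in the entropic proof of Chang's inequality (Impagliazzo, Moore and Russell, 2014).
- For Gaussian measures, Theorem 1 is essentially Lehec's (2013) proof of the Brascamp–Lieb inequality. We extend it using stochastic localization (Eldan, 2013) and a shift coupling like that of Wang (2014).
- The sharp lower bound adapts the test of Austrin and Mossel (2009).

### 1.5 Structure

Section 2 defines the target and the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

**Notation.** We write $[q]=\{1,\dots,q\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the semidefinite order. The projection onto $U$ is $P_U$, and relative entropy is $D(\mu\|\nu)$. Each occurrence of $\zeta$ is a fresh standard Gaussian vector. A probability measure $e^{-H}dx$ is *$\kappa$-regular* if $I\preceq\nabla^2H\preceq\kappa I$.

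## 2 Methodology

### 2.1 Predictive order over all representations

A *representation* $R$ is a function of $X$ and independent noise. Its best risk and its predictiveness gap are
$$\mathcal L(R)=\inf_g\mathbb E\,\ell\{Y,g(R)\},\qquad \operatorname{gap}(R)=\mathcal L(R)-\mathcal L(X),$$
where $g$ ranges over measurable rules. For a subspace, put $\operatorname{gap}(U)=\operatorname{gap}(P_UX)$. For a resolution $\sigma\ge0$ and a tolerance $\tau\ge 0$, define
$$\Delta_d^\sigma=\inf_{B\in\mathbb R^{p\times d},\ B^\top B=I}\operatorname{gap}(B^\top X+\sigma\zeta),\qquad d^*_\sigma(\tau)=\inf\{d:\Delta_d^\sigma\le\tau\}.$$

We use three conditions.

**(C1)** (*Design*) The law of $X$ is $h\nu_0$, where $0\le h\le K$ and $\nu_0=e^{-H}dx$ is $\kappa$-regular with mode $0$.

**(C2)** (*Loss*) There are an independent random variable $S$ and measurable functions $r_1,\dots,r_q$ with values in $[0,1]$ such that every representation satisfies
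$$\operatorname{gap}(R)=\inf_g\mathbb E\,r_{g(S,R)}(S,X),$$
where $g$ takes values in $[q]$.

**(C3)** (*Access*) We can draw $S$ and evaluate $r_a$, $h$ and $\nabla H$.

Condition (C1) need only hold after an affine change of variables, so every nondegenerate Gaussian design has $\kappa=K=1$. It allows dependent coordinates and, through $h$, multimodal laws. Condition (C2) holds in Example 1 with $q$ the number of classes, and in Example 2, for bounded predictions, with $q=2$; see Section B. Condition (C3) describes a fitted model or a simulator. With samples alone, even Gaussian single-index problems face computational barriers (see Diakonikolas et al., 2023).

**Proposition 1.** *Under (C1)–(C2), $\Delta^\sigma_d\to\Delta_d^0$ as $\sigma\to0$. If every map $x\mapsto h(x)r_a(s,x)$ is $\Lambda$-Lipschitz, then $\Delta_d^\sigma\le\Delta_d^0+2\Lambda(1+\kappa)\sigma\sqrt d$.*

Competing with noiseless features thus costs only a power of $\log\Lambda$ in running time. From now on $\sigma,\epsilon\in(0,1)$.

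### 2.2 Locating the directions that a representation misses

#### 2.2.1 A matrix that allocates entropy to directions

For a measure $\mu$, let $\bar x_t^\mu(y)$ be the mean of the probability measure proportional to $e^{y^\top x-t\|x\|^2/2}\mu(dx)$.

Let $\nu$ be $\kappa$-regular, and let $\mu\propto f\nu$ be a probability measure with $0<b\le f\le1$. Draw $Z\sim\mu$, and let $y_t$ be $tZ$ plus an independent standard Brownian motion. Solve the ordinary differential equation
$$(1+t)\dot z_t=w_t:=\bar x^\mu_t(y_t)-\bar x_t^\nu\{y_t-(1+t)z_t\}-z_t,\qquad z_0=0,\tag{1}$$
and set
$$M(\mu,\nu)=\kappa\,\mathbb E\int_0^Tw_tw_t^\top dt,\qquad T=4/\sigma^2.\tag{2}$$
The vector $w_0$ is the difference between the means of $\mu$ and $\nu$, the quantity used in sliced inverse regression. Later times compare the measures at finer scales.

#### 2.2.2 Balancing the remaining errors

Put $b=\epsilon/(4K)$ and $f_a=b+(1-b)hr_a/K$, so that $b\le f_a\le1$. Let $\mathbb E_0$ denote expectation when $X\sim\nu_0$. By (C2),
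$$G(R):=\mathbb E_0\min_a\mathbb E_0(f_a\mid S,R)=b+(1-b)\operatorname{gap}(R)/K.\tag{3}$$

We index candidate representations by matrices $0\prec C\preceq I$:
$$R_C=(C^{-1}-I)^{1/2}X+\zeta .$$
This depends on $X$ only through its projection on the range of $I-C$.

Let $\nu$ be the conditional law of $Z=C^{-1/2}X$ given $(S,R_C)$ when $X\sim\nu_0$. Its negative log-density has Hessian $C^{1/2}(\nabla^2H+C^{-1}-I)C^{1/2}$, so $\nu$ is $\kappa$-regular. Define
$$\rho_a=\mathbb E_0(f_a\mid S,R_C),\qquad \rho=\min_a\rho_a,\qquad \mu_a(dz)=f_a(S,C^{1/2}z)\,\nu(dz)/\rho_a,$$
$$M_C=\mathbb E_0\Big\{\rho\sum_{a\in[q]}M(\mu_a,\nu)\Big\}.\tag{4}$$
The measure $\mu_a$ favors points at which action $a$ is costly. A much better rule must choose $a$ less often under $\mu_a$ than under $\nu$. Its features must therefore distinguish the two measures.

### 2.3 Sequential refinement of the representation

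**Algorithm 1.** *Input:* a dimension budget $m<p$, an accuracy $\epsilon$ and a resolution $\sigma$.

Set $C_1=I$ and $N=\lceil(m+1)\log(1+2/\sigma^2)\rceil$. For $i=1,\dots,N$:

1. **Estimate.** By Monte Carlo, compute a number $\widehat G_i$ and a matrix $\widehat M_i\succ0$ that, with high probability, satisfy
$$G(R_{C_i})\le\widehat G_i\le G(R_{C_i})+b,\qquad M_{C_i}\preceq\widehat M_i\preceq M_{C_i}+(b/p)I.\tag{5}$$
2. **Sharpen.** Set $C_i^+=C_i^{1/2}\{I-\widehat M_i/(2\operatorname{tr}\widehat M_i)\}C_i^{1/2}$.
3. **Forget.** Let $c_1\le\dots\le c_p$ be the eigenvalues of $C_i^+$. Obtain $C_{i+1}$ by replacing each $c_j$ with $\min(c_j/c_{m+1},1)$.

*Output:* for the index $i$ that minimizes $\widehat G_i$, the subspace $\widehat U=\operatorname{range}(I-C_i)$ and the number $\widehat\Delta=K(\widehat G_i-b)/(1-b)$.

Step 3 ensures that $\dim\widehat U\le m$. If $m\ge p$, we return $\mathbb R^p$ and $0$. Running time counts arithmetic operations, eigendecompositions, random draws and the evaluations in (C3).

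## 3 Theoretical results

### 3.1 A linear bound on projected entropy

For $L\in\mathbb R^{p\times d}$, let $\mu^L$ be the law of $L^\top Z+\sigma\zeta$ when $Z\sim\mu$. Put
$$\Pi_L=L(L^\top L+\tfrac{\sigma^2}2I)^{-1}L^\top .$$

**Theorem 1 (Entropy allocation).** *In the setting of Section 2.2.1, the matrix $M=M(\mu,\nu)$ satisfies*
$$\operatorname{tr}M\le4\kappa^2D(\mu\|\nu),\qquad D(\mu^L\|\nu^L)\le\operatorname{tr}(M\Pi_L)\quad\text{whenever }\|L\|\le1 .$$

The entropy seen by a set of features is a nonconvex function of those features. Theorem 1 bounds it, for all features at once, by a linear function of $\Pi_L$. The constant does not depend on $p$ or on the regularity of $f$.

### 3.2 Approximation guarantees

**Theorem 2 (General losses).** *Assume (C1)–(C3), and let $\alpha\in(0,1)$. Algorithm 1 can be run in time polynomial in $p,q,\kappa,K,1/\epsilon,1/\alpha$ and $\log(1/\sigma)$. With probability at least $1-\alpha$,*
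$$\operatorname{gap}(\widehat U)\le\widehat\Delta\le(1+\theta)\Delta_d^\sigma+\epsilon$$
*simultaneously for all $d$ and $\theta\in(0,1]$ such that*
$$m\ge320\,\kappa^2q\,\theta^{-2}\,d\,\log(4K/\epsilon).$$

For cross-entropy we make three changes. We take $f_a(x)=\Pr(Y=a\mid x)$, give the $a$th term of (4) the weight $\rho_a$ in place of $\rho$, and replace $G$ by $\mathcal L$.

**Theorem 3 (Cross-entropy).** *Assume (C1) with $h\equiv1$. Let $Y\in[q]$ have class probabilities at least $b$, where $0<b\le\epsilon/2$. Suppose these probabilities and $\nabla H$ can be evaluated. The modified algorithm runs in time polynomial in $p,q,\kappa,1/b,1/\alpha$ and $\log(1/\sigma)$. With probability at least $1-\alpha$, it gives $\operatorname{gap}(\widehat U)\le(1+\theta)\Delta_d^\sigma+\epsilon$ whenever $\theta\in(0,1]$ and $m\ge32\kappa^2d/\theta$.*

### 3.3 Optimality of the logarithm

Consider 0–1 loss with $X\sim\mathcal N(0,I_p)$ and a binary response whose conditional law is given by an explicit formula. Fix any constant $c\ge1$. Say that a randomized algorithm has *inflation* $\beta$ if, given $(d,\epsilon,\sigma)$, it returns with probability at least $2/3$ a subspace $U$ with
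$$\dim U\le\beta d,\qquad\operatorname{gap}(U)\le c\,\Delta_d^\sigma+\epsilon .$$
It must run in time polynomial in the input length, $1/\epsilon$ and $\log(1/\sigma)$.

**Theorem 4 (Lower bound).** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(i) No algorithm has constant inflation.*

*(ii) Under the Unique Games Conjecture, for every sufficiently small fixed $\epsilon$, no algorithm has inflation $\log(1/\epsilon)/100$.*

Under 0–1 loss, points with class probability $1/2$ carry no regret. On the remaining points, several independent features can each reveal the label. Choosing among them is a covering problem.

### 3.4 Error bounds for the order

Suppose a fitted model satisfies (C1)–(C3). Suppose also that, with probability at least $1-\alpha/2$, all its gaps are within $\delta$ of the true gaps. When both models satisfy (C2) with the same $S$, it suffices that $\delta$ bound the total variation distance between the designs plus $\mathbb E\max_a|\widehat r_a-r_a|$.

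For $d=0,1,\dots$, run Algorithm 1 on the fitted model with budget $m_d=\lceil320\kappa^2qd\log(4K/\epsilon)\rceil$ and failure probability $\alpha/(2p+2)$. Let $\widehat d$ be the first $d$ for which $\widehat\Delta\le2(\tau+\delta)+\epsilon$.

**Corollary 1 (Two-sided control).** *With probability at least $1-\alpha$,*
$$\widehat d\le d^*_\sigma(\tau)\qquad\text{and}\qquad d_0^*(2\tau+3\delta+\epsilon)\le m_{\widehat d}.$$
*On the same event, the returned subspace has true gap at most $2\tau+3\delta+\epsilon$.*

## 4 Concluding remarks

Once a good predictive model is available, a nearly smallest linear representation for a given loss can be extracted from it in polynomial time. The price in dimension is constant for cross-entropy and logarithmic for 0–1 loss.

The results are theoretical: the polynomial is large, and we report no experiments. They reduce dimension reduction to model fitting and do not make the fitting easier. We have not shown that the dependence on $\kappa$, $q$ or $\theta$ is optimal. The proof also does not give dimension-free bounds for general log-concave designs, such as uniform laws on convex bodies.

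# Supplementary Material

Section A proves the results in the order stated. Section B verifies (C2) and implements the Monte Carlo step.

## A Proofs

### A.1 Proof of Proposition 1

Noise cannot lower the best risk, so $\Delta_d^\sigma\ge\Delta_d^0$. Fix $B$ and a rule $g$ with values in $[q]$. Since $B^\top X$ has a density, continuity of translation in $L^1_{\rm loc}$ gives
$$\Pr\{g(S,B^\top X+\sigma\zeta)\ne g(S,B^\top X)\}\to0 .$$
This proves the limit.

For the rate, let $\psi_a(s,z)=\mathbb E_0\{h(X)r_a(s,X)\mid B^\top X=z\}$. Consider the conditional laws of the remaining coordinates given $z$ and given $z'$. Both are 1-strongly log-concave, and their scores differ by at most $\kappa\|z-z'\|$. By the Talagrand and log-Sobolev inequalities, their Wasserstein distance is at most $\kappa\|z-z'\|$.

Hence $\psi_a(s,\cdot)$ is $\Lambda(1+\kappa)$-Lipschitz. Applying the rule $\arg\min_a\psi_a(S,\cdot)$ at the noisy point adds at most $2\Lambda(1+\kappa)\sigma\,\mathbb E\|\zeta\|$ to the cost. ∎

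### A.2 Proof of Theorem 1

Write $\|v\|_T^2=\int_0^T\|v_t\|^2dt$.

*Step 1: the drift.* The Jacobian of $\bar x_t^\nu$ is the covariance of a measure whose negative log-density has Hessian between $(1+t)I$ and $(\kappa+t)I$. By the Cramér–Rao and Brascamp–Lieb variance inequalities, it lies between $(\kappa+t)^{-1}I$ and $(1+t)^{-1}I$. Thus $e_t(y)=y/(1+t)-\bar x_t^\nu(y)$ satisfies
$$0\preceq(1+t)\nabla e_t\preceq\omega_tI,\qquad\omega_t=\frac{\kappa-1}{\kappa+t}.\tag{A.1}$$
Direct integration gives $1+\|\omega\|_T\le1+(\kappa-1)/\sqrt\kappa\le\sqrt{2\kappa}$.

Let $v_t=\bar x_t^\mu(y_t)-\bar x_t^\nu(y_t)$. The two tilted measures have density ratio at most $1/b$, so
$$\|v_t\|\le b^{-1}(1+t)^{-1/2}.\tag{A.2}$$
By the innovations theorem, $dy_t=\bar x_t^\mu(y_t)dt+dW_t$ for a Brownian motion $W$. Let $y'$ solve
$$dy_t'=\bar x_t^\nu(y_t')dt+dW_t,\qquad y_0'=0,$$
with the same $W$. This drift is Lipschitz, so $y'$ has the law that $y$ would have if $Z\sim\nu$. Girsanov's theorem and data processing give
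$$\tfrac12\mathbb E\|v\|_T^2=D\{\operatorname{law}(y)\|\operatorname{law}(y')\}\le D(\mu\|\nu),\tag{A.3}$$
where the paths are restricted to $[0,T]$.

*Step 2: the trace.* The process $z_t=(y_t-y'_t)/(1+t)$ solves (1), and
$$w_t=v_t-\{e_t(y_t)-e_t(y_t')\}.$$
By (A.1), $e_t$ is monotone, so $\langle z_t,w_t\rangle\le\langle z_t,v_t\rangle$. Therefore
$$\|z_t\|\le\int_0^t\frac{\|v_s\|}{1+s}\,ds\le\|v\|_T.\tag{A.4}$$
By (A.1) again, $\|w_t\|\le\|v_t\|+\omega_t\|z_t\|$. Hence $\|w\|_T^2\le2\kappa\|v\|_T^2$, and (A.3) gives $\operatorname{tr}M\le4\kappa^2D(\mu\|\nu)$.

*Step 3: projections.* Let $P$ be an orthogonal projection, and put $\widetilde y_t=y_t'+(1+t)Pz_t$. Then $P\widetilde y_t=Py_t$, and
$$d\widetilde y_t=\{\bar x_t^\nu(\widetilde y_t)+u_t\}dt+dW_t,\qquad u_t=Pw_t+e_t(\widetilde y_t)-e_t(y_t').$$
We have $\|u_t\|\le\|Pw_t\|+\omega_t\|Pz_t\|$. Also
$$\|Pz_t\|\le\int_0^t\frac{\|Pw_s\|}{1+s}\,ds\le\|Pw\|_T .$$
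Hence $\|u\|_T^2\le2\kappa\|Pw\|_T^2$.

The process $u$ is bounded and adapted. The Girsanov change of measure that removes it gives $\widetilde y$ the law of $y'$, at an entropy cost of $\frac12\mathbb E\|u\|_T^2$. By data processing,
$$D\{\operatorname{law}(Py_T)\|\operatorname{law}(Py_T')\}\le\kappa\,\mathbb E\|Pw\|_T^2=\operatorname{tr}(MP).\tag{A.5}$$

*Step 4: noisy features.* Apply (A.5) to $\mu\otimes\mathcal N(0,I_d)$ and $\nu\otimes\mathcal N(0,I_d)$. The added coordinates of $w_t$ vanish, so the matrix (2) is $M$ padded with zeros.

Let $P$ project onto the columns of $\widetilde L=(L^\top,\ \sigma I_d/\sqrt2)^\top$. Its upper left block is $\Pi_L$. The vector $\widetilde L^\top y_T/T$ is a function of $Py_T$. It equals $L^\top Z$ plus independent Gaussian noise with covariance
$$\tfrac{\sigma^2}2I+T^{-1}(L^\top L+\tfrac{\sigma^2}2I)\preceq\sigma^2I .$$
Adding further noise, and using data processing once more, gives $D(\mu^L\|\nu^L)\le\operatorname{tr}(M\Pi_L)$. ∎

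### A.3 Proof of Theorem 2

Fix $B\in\mathbb R^{p\times d}$ with orthonormal columns. Write $R^*=B^\top X+\sigma\zeta$ and $\Pi(C)=\Pi_{C^{1/2}B}$.

**Lemma A.1.** *For every $0\prec C\preceq I$,*
$$\operatorname{tr}M_C\le4\kappa^2q\log(1/b)\,G(R_C),\qquad\sqrt{G(R_C)}\le\sqrt{G(R^*)}+\sqrt{\operatorname{tr}\{M_C\Pi(C)\}}.$$

*Proof.* We have $D(\mu_a\|\nu)\le\log(1/b)$ and $\mathbb E_0\rho=G(R_C)$. Theorem 1 then gives the first bound.

For the second, note that $R^*=L^\top Z+\sigma\zeta$ with $L=C^{1/2}B$ and $\|L\|\le1$. Let $g(S,R^*)$ be the rule that attains $G(R^*)$. Given $(S,R_C)$, let $\gamma_a$ be the probability that this rule chooses $a$ when $Z\sim\nu$. Let $\gamma_a'$ be the same probability when $Z\sim\mu_a$. Then
$$\mathbb E_0\,\rho\sum_a\gamma_a=G(R_C),\qquad\mathbb E_0\,\rho\sum_a\gamma_a'\le\mathbb E_0\sum_a\rho_a\gamma_a'=G(R^*).$$
Relative entropy dominates squared Hellinger distance, so Theorem 1 gives
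$$(\sqrt{\gamma_a}-\sqrt{\gamma_a'})^2\le D(\mu_a^L\|\nu^L)\le\operatorname{tr}\{M(\mu_a,\nu)\Pi(C)\}.$$
Now apply the triangle inequality for the norm $(\mathbb E_0\,\rho\sum_a\xi_a^2)^{1/2}$. ∎

**Lemma A.2.** *For any matrices $\widehat M_i\succ0$ used in Algorithm 1, some $i\in[N]$ satisfies*
$$\operatorname{tr}\{\widehat M_i\Pi(C_i)\}\le\frac{4d}{m+1}\operatorname{tr}\widehat M_i .$$

*Proof.* Let $A_i=\widehat M_i/\operatorname{tr}\widehat M_i$. Let $\lambda_i=1/c_{m+1}\ge1$ be the factor used in Step 3 of round $i$.

Sharpening changes $\log\det C$ by $\log\det(I-A_i/2)\ge-1$. Forgetting multiplies $m+1$ eigenvalues by $\lambda_i$ and lowers none. Since $C_1=I$ and $C_{N+1}\preceq I$,
$$(m+1)\sum_i\log\lambda_i\le N.$$

Next consider $\varphi(C)=\log\det(B^\top CB+\frac{\sigma^2}2I)$. Concavity of $\log\det$ gives
$$\varphi(C_i^+)\le\varphi(C_i)-\tfrac12\operatorname{tr}\{A_i\Pi(C_i)\}.$$
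Since $C_{i+1}\preceq\lambda_iC_i^+$, we also have $\varphi(C_{i+1})\le\varphi(C_i^+)+d\log\lambda_i$. Finally, $\varphi(C_1)-\varphi(C_{N+1})\le d\log(1+2/\sigma^2)$. Summing over $i$,
$$\frac12\sum_i\operatorname{tr}\{A_i\Pi(C_i)\}\le d\log(1+2/\sigma^2)+\frac{dN}{m+1}\le\frac{2dN}{m+1}.\qquad∎$$

*Proof of the theorem.* We may assume $m<p$. Every iterate satisfies $C_i\succeq2^{-N}I$. By Lemma B.1, we can therefore ensure (5) in all rounds, with probability $1-\alpha$, within the stated time. Work on this event, which does not depend on $B$.

Let $i$ be given by Lemma A.2, and put $G_i=G(R_{C_i})$. Since $G_i\ge b$ and $\log(1/b)\ge1$, Lemma A.1 and (5) give $\operatorname{tr}\widehat M_i\le5\kappa^2q\log(1/b)G_i$. By the condition on $m$,
$$\operatorname{tr}\{M_{C_i}\Pi(C_i)\}\le\frac{20\kappa^2qd\log(1/b)}{m+1}\,G_i\le\frac{\theta^2}{16}G_i .$$
Lemma A.1 now yields $G_i\le(1-\theta/4)^{-2}G(R^*)\le(1+\theta)G(R^*)$.

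Thus $\min_j\widehat G_j\le(1+\theta)G(R^*)+b$. By (3),
$$\widehat\Delta\le(1+\theta)\operatorname{gap}(R^*)+\frac{2Kb}{1-b}\le(1+\theta)\operatorname{gap}(R^*)+\epsilon .$$
Take the infimum over $B$.

For the selected matrix $C$, the representation $R_C$ is a function of $P_{\widehat U}X$ and noise. Hence $\operatorname{gap}(\widehat U)\le\operatorname{gap}(R_C)\le\widehat\Delta$. ∎

### A.4 Proof of Theorem 3

Now $\mu_a$ is the law of $Z$ given $R_C$ and $Y=a$. Writing $\mathrm I$ for mutual information,
$$\operatorname{gap}(R_C)=\mathrm I(Y;X\mid R_C)=\mathbb E\sum_a\rho_aD(\mu_a\|\nu).$$
Theorem 1 gives $\operatorname{tr}M_C\le4\kappa^2\operatorname{gap}(R_C)$. It also gives
$$\operatorname{tr}\{M_C\Pi(C)\}\ge\mathrm I(Y;R^*\mid R_C)\ge\operatorname{gap}(R_C)-\operatorname{gap}(R^*).$$
On the event (5), the iterate $C$ of Lemma A.2 therefore satisfies
$$\operatorname{gap}(R_C)-\operatorname{gap}(R^*)\le\frac{4d}{m+1}\{4\kappa^2\operatorname{gap}(R_C)+b\}\le\frac\theta2\operatorname{gap}(R_C)+\frac b8 .$$
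Hence $\operatorname{gap}(R_C)\le(1+\theta)\operatorname{gap}(R^*)+b/4$. Selecting the iterate by its estimated risk adds at most $b$, and $5b/4\le\epsilon$. The running time follows from Lemma B.1. ∎

### A.5 Proof of Theorem 4

Consider a hypergraph on $[n]$ with $n_e$ nonempty edges, each of size at most $k$. Repeated edges are allowed. For $J\subseteq[n]$, let $\operatorname{miss}(J)$ be the fraction of edges disjoint from $J$.

**Lemma A.3.** *Fix $k$. From such a hypergraph one can construct, in polynomial time, a binary classification model with $X\sim\mathcal N(0,I_{n+1})$ and the following properties.*

*(a) For every $J$, $\Delta^\sigma_{|J|+1}\le2\operatorname{miss}(J)+c_kn_e\sqrt\sigma$, where $c_k$ depends only on $k$.*

*(b) From any subspace $U$ one can compute $J$ with $|J|\le4\dim U$ and $\operatorname{miss}(J)\le2^{k+2}\operatorname{gap}(U)$.*

*Proof.* Index the coordinates by $0,\dots,n$. Partition the range of $x_0$ into intervals with rational endpoints, one for each edge, with Gaussian masses between $1/(2n_e)$ and $2/n_e$. Let $s_j$ be the parity of $\lfloor\Omega x_j^2\rfloor$, for an integer $\Omega=\Omega(k)$ chosen below.

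Suppose $x_0$ lies in the interval of edge $e$. If the bits $s_j$, $j\in e$, all agree, let $Y$ be their common value. Otherwise let $Y$ be a fair coin. The regret of predicting $a\in\{0,1\}$ is then the indicator that all these bits equal $1-a$.

(a) Use $x_0$ and the coordinates in $J$ as features. Read off $e$, and predict $s_j$ for some $j\in e\cap J$. Without noise, this has zero regret on every edge that meets $J$. With noise, a misreading requires either a noise term larger than $\sqrt\sigma$, or one of $x_0,x_j$ within $\sqrt\sigma$ of a breakpoint. This has probability at most $c_kn_e\sqrt\sigma$.

(b) Let $P$ project onto the span of $U$ and the $x_0$-axis. Put $J=\{j\ge1:P_{jj}>1/4\}$. Since $\sum_{j\ge1}P_{jj}\le\dim U$, we have $|J|\le4\dim U$.

Let $e$ be disjoint from $J$, and let $A$ be a nonzero diagonal integer matrix supported on $e$. Then $A'=(I-P)A(I-P)$ satisfies
$$\|A'\|_F^2\ge\|A\|_F^2-2\sum_jA_{jj}^2P_{jj}\ge\tfrac12 .$$
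Given $PX$, the variable $X^\top AX$ is a quadratic polynomial in independent Gaussians, with quadratic part $A'$. For scalar $\zeta$ and real $\lambda,u$, we have $|\mathbb Ee^{\mathrm i(\lambda\zeta^2+u\zeta)}|\le(1+4\lambda^2)^{-1/4}$. Diagonalizing $A'$ therefore gives
$$\big|\mathbb E(e^{\mathrm i\pi\Omega X^\top AX}\mid PX)\big|\le(1+2\pi^2\Omega^2)^{-1/4}.$$

This bounds every nontrivial Fourier coefficient of the conditional law of $(\Omega X_j^2\bmod2)_{j\in e}$. The bound is uniform in $n$, $P$ and the value of $PX$. By Weyl's criterion, we can choose $\Omega(k)$ so that every bit pattern on $e$ has conditional probability at least $2^{-k-1}$.

On the interval of $e$, both predictions then have conditional regret at least $2^{-k-1}$. Thus $\operatorname{gap}(U)\ge\operatorname{gap}(PX)\ge2^{-k-2}\operatorname{miss}(J)$. ∎

*Proof of (i).* For fixed $k\ge3$, it is NP-hard to approximate the minimum vertex cover of a $k$-uniform hypergraph within any constant below $k-1$ (Dinur et al., 2005).

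Suppose an algorithm has constant inflation $\beta$, and take $k>8\beta+1$. Put $\epsilon=2^{-k-4}/n_e$, and choose $\sigma$ with $c\,c_kn_e\sqrt\sigma\le\epsilon$. Run the algorithm for every $d$, apply Lemma A.3(b), and keep the smallest cover found.

Let $n^*$ be the minimum cover size. At $d=n^*+1$ the returned gap is at most $2\epsilon$, so $\operatorname{miss}(J)<1/n_e$. Hence $J$ is a cover of size at most $4\beta(n^*+1)\le8\beta n^*$. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

For (ii) we use the conjecture and one published theorem.

*Unique Games Conjecture* (Khot, 2002), in its standard regular form. An instance is a biregular bipartite graph with a permutation $\phi_{uv}$ of $[l]$ on each edge. A labeling satisfies that edge if $\operatorname{label}(u)=\phi_{uv}\{\operatorname{label}(v)\}$. For every $\gamma>0$ there is an $l$ for which it is NP-hard to decide whether the largest satisfiable fraction is at least $1-\gamma$ or at most $\gamma$.

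*Pairwise independence theorem* (Mossel, 2010; see Austrin and Mossel, 2009). Let $\mathcal D$ be a fully supported law on $\mathbb F_Q^k$ with uniform, pairwise independent coordinates. Let $z^1,\dots,z^k$ be the rows of a $k\times l$ matrix with independent columns from $\mathcal D$. For every $\eta>0$ there are $\tau_0,D_0>0$, not depending on $l$, with the following property. If every degree-$D_0$ influence of $g:\mathbb F_Q^l\to[0,1]$ is at most $\tau_0$, then
$$\Big|\mathbb E\prod_jg(z^j)-(\mathbb Eg)^k\Big|\le\eta/2 .$$

**Lemma A.4.** *Let $Q$ be prime, $k=Q+1$ and $\eta\in(0,1)$. Under the conjecture, it is NP-hard to distinguish the following cases for hypergraphs with edges of size at most $k$.*

- *Yes: some $J$ with $|J|=n/Q$ has $\operatorname{miss}(J)\le\eta$.*
- *No: every $J$ with $|J|\le n/2$ has $\operatorname{miss}(J)\ge2^{-k}-\eta$.*

*Proof.* For independent uniform $x,y\in\mathbb F_Q$, the vector $(y,x,x+y,\dots,x+(Q-1)y)$ has uniform, pairwise independent entries. At least one entry is zero. Obtain $\mathcal D$ by replacing this vector with a uniform one with probability $\eta/2$.

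Given a unique game, take as vertices the pairs $(v,z)$, where $v$ is a right vertex and $z\in\mathbb F_Q^l$. To draw an edge, choose a left vertex $u$, independent neighbors $v_1,\dots,v_k$, and rows $z^1,\dots,z^k$ as above. The edge is $\{(v_j,z^j\circ\phi_{uv_j}):j\in[k]\}$. We may take $\eta$ rational, so this distribution is uniform on a list of polynomial length.

If a labeling satisfies a fraction $1-\gamma$ of the game, let $J=\{(v,z):z_{\operatorname{label}(v)}=0\}$. Then $|J|=n/Q$ and $\operatorname{miss}(J)\le k\gamma+\eta/2$.

Now suppose no labeling satisfies more than a fraction $\gamma$, and let $|J|\le n/2$. Put
$$g_v(z)=1\{(v,z)\notin J\},\qquad g_u(z)=\mathbb E_{v\sim u}\,g_v(z\circ\phi_{uv}).$$
Then $\operatorname{miss}(J)=\mathbb E_u\mathbb E\prod_jg_u(z^j)$.

Call $u$ exceptional if $g_u$ has a degree-$D_0$ influence above $\tau_0$, and label it with such a coordinate. By convexity of influences, at least a fraction $\tau_0/2$ of its neighbors have degree-$D_0$ influence at least $\tau_0/2$ at the matching coordinate. Each $g_v$ has at most $2D_0/\tau_0$ such coordinates; label $v$ with one at random.

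In expectation, this labeling satisfies at least a fraction $\tau_0^2/(4D_0)$ of the constraints at each exceptional vertex. The exceptional fraction is therefore at most $4D_0\gamma/\tau_0^2$. By the pairwise independence theorem and Jensen's inequality,
$$\operatorname{miss}(J)\ge2^{-k}-\eta/2-4D_0\gamma/\tau_0^2 .$$
Choosing $\gamma$ small proves both claims. ∎

*Proof of (ii).* For small $\epsilon$, Bertrand's postulate gives a prime $Q\ge\log_2(1/\epsilon)/5$ such that $\epsilon\le2^{-2k-5}$, where $k=Q+1$. The assumed inflation is then at most $Q/20$.

Apply Lemma A.3 to an instance of Lemma A.4. Run the algorithm with $d=n/Q+1\le2n/Q$ and with $\sigma$ such that $c_kn_e\sqrt\sigma\le\eta$. In the Yes case, $\Delta_d^\sigma\le3\eta$. With probability at least $2/3$ we then obtain a set $J$ with
$$|J|\le0.4n,\qquad\operatorname{miss}(J)\le2^{k+2}(3c\eta+\epsilon)<2^{-k}-\eta,$$
provided $\eta$ is small enough in terms of $k$ and $c$. In the No case no such set exists. Checking $J$ distinguishes the two cases, which would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

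### A.6 Proof of Corollary 1

With probability at least $1-\alpha$, the fitted gaps are $\delta$-accurate and all runs succeed. The search stops by $d=p$.

Suppose $d=d_\sigma^*(\tau)$ is finite. The fitted value of $\Delta_d^\sigma$ is then at most $\tau+\delta$. Theorem 2 with $\theta=1$ shows that the search stops no later than $d$.

At the stopping index, the true gap of $\widehat U$ is at most $\widehat\Delta+\delta\le2\tau+3\delta+\epsilon$. Its dimension is at most $m_{\widehat d}$. ∎

## B Conditions and implementation

### B.1 Verification of Condition (C2) for common losses

**Finitely many predictions.** Suppose predictions lie in $[q]$ and $0\le\ell\le1$. Take $S$ constant and
$$r_a(x)=\mathbb E\{\ell(Y,a)\mid X=x\}-\min_{a'}\mathbb E\{\ell(Y,a')\mid X=x\}.$$

**Convex losses.** After rescaling, suppose predictions lie in $[0,1]$ and $\ell(y,\cdot)$ is convex and 1-Lipschitz, with $\ell(Y,0)$ integrable. Let $\psi(s,x)=\mathbb E\{\ell'(Y,s)\mid X=x\}$, where $\ell'$ is the right derivative in the prediction. Take $S$ uniform on $[0,1]$, and let $r_1=\psi_+$ and $r_2=\psi_-$.

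The conditional risk of predicting $a$ exceeds that of predicting $0$ by $\int_0^a\mathbb E\{\psi(s,X)\mid R\}ds$. The integrand is nondecreasing in $s$, so
$$\mathcal L(R)=\mathbb E\,\ell(Y,0)+\mathbb E\min\{0,\mathbb E(\psi\mid S,R)\}.$$
In particular, $\mathcal L(X)=\mathbb E\,\ell(Y,0)-\mathbb E\psi_-$. Subtracting gives
$$\operatorname{gap}(R)=\mathbb E\min\{\mathbb E(\psi_-\mid S,R),\ \mathbb E(\psi_+\mid S,R)\},$$
which is (C2) with $q=2$. For a vector response whose loss is an average of such losses over coordinates, include a uniform coordinate index in $S$.

### B.2 The Monte Carlo step

**Lemma B.1.** *Let $2^{-N}I\preceq C\preceq I$. Then $G(R_C)$ and $M_C$ can be estimated within $\delta$, with probability $1-\alpha$, in time polynomial in $p,q,\kappa,N,1/b,1/\delta,1/\alpha$ and $\log(1/\sigma)$. The same holds for their cross-entropy versions.*

To obtain (5), take $\delta=b/(4p)$ and add $b/2$ and $bI/(2p)$ to the two estimates.

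*Proof. Sampling.* Every tilt of $\nu$ used in (1) has a negative log-density with computable gradient and with Hessian between $(1+t)I$ and $(\kappa+t)I$. Gradient descent locates its mode. The cost is logarithmic in $T$, $\|C^{-1}\|$, $\|R_C\|$ and $\|y\|$, and these logarithms are polynomially bounded with high probability.

Langevin Monte Carlo then samples such a law within total variation $\delta_0$ in $\operatorname{poly}(p,\kappa,1/\delta_0)$ steps (Dalalyan, 2017). The same applies to $\nu_0$. Accepting a draw with probability $f_a\ge b$ gives the corresponding tilt of $\mu_a$. We use polynomially many draws, so for small $\delta_0$ they may be treated as exact.

The tilted laws have covariance at most $b^{-1}(1+t)^{-1}I$. For any inverse-polynomial $\delta_1$, sample averages therefore give each $\rho_a$ within $\delta_1$ and the right side of (1) within $\delta_1(1+t)^{-1/2}$. Averaging over $(S,R_C)$ estimates $G(R_C)=\mathbb E_0\rho$. For cross-entropy it estimates $\mathcal L(R_C)=-\mathbb E\sum_a\rho_a\log\rho_a$.

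*The differential equation.* Fix the path $y$, and change time to $s=\log(1+t)\in[0,\bar s]$, where $\bar s=\log(1+T)$. Equation (1) becomes $dz/ds=F(s,z)$, with $F(s,0)=v_t$.

By (A.1), $\nabla_zF$ is symmetric with eigenvalues in $[-\omega_t,0]$. Thus $z\mapsto z+\lambda F(s,z)$ is nonexpansive for $0<\lambda\le1$, and $\Phi=e^{s/2}F$ is $\sqrt\kappa$-Lipschitz in $z$. By (A.2) and (A.4), the solution stays in the ball of radius $2/b$. On that ball, $\|F\|\le3/b$ and $\|\Phi\|\le3\sqrt\kappa/b$. Moreover,
$$M(\mu,\nu)=\kappa\,\mathbb E\int_0^{\bar s}\Phi\{s,z(s)\}\Phi\{s,z(s)\}^\top ds .$$

Use Euler steps of length $\lambda$, evaluating $F$ at an independent uniform time $s_j$ in each step (as in Jentzen and Neuenkirch, 2009). The path $y$ is needed only at these times. The exact grid values satisfy
$$z^{j+1}=z^j+\lambda F(s_j,z^j)+\xi_j+o_j .$$
Here the $\xi_j$ are independent and centered, with $\|\xi_j\|\le6\lambda/b$, and $\|o_j\|\le3\lambda^2/b$.

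Let $\Xi$ be the largest norm of a partial sum of the $\xi_j$. Doob's inequality gives $\mathbb E\Xi^2\le144\lambda\bar s/b^2$. Subtract the partial sums from $z^j$ and use nonexpansiveness. The Euler error is then at most
$$\Xi+\bar s\,(\Xi+3\lambda/b+\delta_1).$$

*Averaging.* With exact values, $\kappa\lambda\sum_j\Phi\{s_j,z(s_j)\}\Phi\{s_j,z(s_j)\}^\top$ is unbiased for $M(\mu,\nu)$ and has norm at most $9\kappa^2\bar s/b^2$. By Chebyshev's inequality, polynomially many replicates, weighted as in (4), estimate $M_C$ within $\delta/2$. The same holds with the weights $\rho_a$.

Finally, choose $\lambda$ and $\delta_1$ inverse-polynomially small. By the bounds above, every computed replicate is then within $\delta/2$ of its exact value, with the required probability. ∎
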